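# The Exponent of Generalized AdaGrad (G-AdaGrad): A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-AdaGrad divides each coordinate of the gradient by the power $\alpha\in(0,1)$ of its accumulated square. Its continuous-time model satisfies an energy identity, which bounds all the learning rates from below. We ask for which $\alpha$ the unprojected method is, up to a constant, as fast as gradient flow run at that smallest learning rate. For smooth star-convex objectives, this holds when $\alpha<2/5$ and fails when $\alpha>2/5$. Let $\kappa$ be the initial optimality gap in units of the initial accumulator. For every $\alpha<1/2$, the best dimension-free constant in the $1/t$ rate is polynomial in $\kappa$, and a scalar integral inequality determines its exact degree. For $\alpha>1/2$, the constant is $\exp(\kappa^{2\alpha-1+o(1)})$, even for convex objectives. The square root used by AdaGrad lies on the boundary between these regimes. For $\alpha<1/2$, we also prove explicit last-iterate bounds for the discrete-time algorithm, without assuming bounded iterates.

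## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where the *objective function* $f$ is smooth and attains its minimum $f^*$ at a point $x^*$. We seek guarantees on $f-f^*$ that hold in every dimension and involve only the initial distance to $x^*$.

AdaGrad [1, 2] assigns to each coordinate a *learning rate* inversely proportional to the square root of its accumulated squared gradients. Chakrabarti and Chopra [3] replaced the square root by a power $\alpha\in(0,1)$. Their state-space model of the resulting method, G-AdaGrad, is
$$\dot c_i=g_i^2,\qquad \dot x_i=-\frac{g_i}{c_i^{\alpha}},\qquad g=\nabla f(x),\qquad i=1,\dots,d.\tag{2}$$
We take $c_i(0)=c_0>0$ for all $i$. Their analysis rests on the identity
$$f(x(t))+\sum_{i=1}^d\frac{c_i(t)^{1-\alpha}-c_0^{1-\alpha}}{1-\alpha}=f(x(0)).\tag{3}$$
Their experiments favor small values of $\alpha$, but their theorem treats all $\alpha\in(0,1)$ alike and gives no rate.

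Suppose that $f(x(0))-f^*\le\kappa c_0^{1-\alpha}$, and let $p=\alpha/(1-\alpha)$. By (3), no learning rate ever falls below $c_0^{-\alpha}(1+\kappa)^{-p}$. On a convex function, gradient flow with this learning rate has optimality gap at most $(1+\kappa)^pc_0^\alpha\|x(0)-x^*\|^2/(2t)$. *For which exponents does G-AdaGrad inherit this guarantee, and how much does it lose for the others?* The difficulty is that a coordinate may travel far from $x_i^*$ while its learning rate is large, and then have to return with a small one.

Existing analyses do not answer this question. The regret bounds in [1, 2] involve a diameter that must be controlled separately. Traoré and Pauwels [4] prove convergence of the unprojected AdaGrad iterates on smooth convex functions, and Besançon and Le [5] study this under generalized smoothness. The closest quantitative result is due to Liu, Nguyen, Ene and Nguyen [6]. For the square root, they obtain a polynomial constant when the learning rate is scalar, but only an exponential one when it is coordinate-wise [6, Theorem A.11]. Their bounds allow any step-size, whereas ours concern the flow and the step-sizes usual for gradient descent. Li and Orabona [7] study exponents above $1/2$ in the stochastic setting. Orabona and Pál [8] show that adaptive mirror descent can fail on unbounded domains against adversarial losses. Our lower bounds use a related outward-and-back motion, which here must be generated by one fixed objective.

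### 1.1 Summary of Our Contributions

Let $\Gamma_\alpha(\kappa)$ be the smallest constant such that
$$f(x(t))-f^*\le\Gamma_\alpha(\kappa)\,\frac{c_0^\alpha\|x(0)-x^*\|^2}{t},\qquad t>0,\tag{4}$$
for all $d$, all smooth convex $f$, and all initial conditions with $f(x(0))-f^*\le\kappa c_0^{1-\alpha}$. Let $\Gamma^\star_\alpha(\kappa)\ge\Gamma_\alpha(\kappa)$ be the same constant for star-convex functions (Assumption 2 below). As $\kappa\to\infty$, we prove the following.

- For $\alpha<2/5$, both constants are $\Theta(\kappa^p)$ (Theorem 1).
- For every $\alpha<1/2$, $\Gamma^\star_\alpha(\kappa)=\kappa^{p-1+1/\gamma_*+o(1)}$. The number $\gamma_*\in(0,1]$ is defined by a scalar inequality, and equals $1$ exactly when $\alpha\le2/5$ (Theorem 3).
- For $\alpha>1/2$, both constants are $\exp(\kappa^{2\alpha-1+o(1)})$ (Theorem 4). The same argument covers the boundary. The polynomial degree diverges like $(1-2\alpha)^{-1/2}$ as $\alpha\uparrow1/2$, and the growth at $\alpha=1/2$ is quasi-polynomial.

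Relative to the works above, the **main differences** are these.

1. The upper bounds need no projection or diameter, in contrast with [1, 2].
2. For $\alpha<1/2$, the constants are polynomial and dimension-free with coordinate-wise learning rates, in contrast with [6]. Theorem 2 gives such bounds in discrete time.
3. Matching lower bounds separate exponents that the analysis in [3] does not distinguish.

## 2 G-AdaGrad Below the Square Root

In this section, we determine the behavior of (2) for $\alpha<1/2$. The following assumptions are in force throughout the paper.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz for some $L$, and $f$ attains its minimum $f^*$ at $x^*$.

**Assumption 2.** The function $f$ is star-convex: $f(x)-f^*\le\langle\nabla f(x),x-x^*\rangle$ for all $x$.

Every convex function satisfies Assumption 2. The letter $C$ denotes positive constants that may depend on $\alpha$ and on fixed auxiliary parameters, but not on $\kappa$, $d$ or $f$.

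### 2.1 Description of the Model

Write $s_i=c_i^\alpha$, $S=\operatorname{diag}(s_i)$, $\|x\|_S^2=x^TSx$ and $F(t)=f(x(t))-f^*$. The *power* is
$$P=-\langle g,\dot x\rangle=-\dot F=\sum_i s_i\dot x_i^2=\sum_i\dot c_ic_i^{-\alpha}.$$
Integrating it gives (3). Let $R=\|x(0)-x^*\|>0$. The substitution
$$x\to\frac{x-x^*}{R},\qquad f\to\frac{f-f^*}{c_0^{1-\alpha}},\qquad c\to\frac c{c_0},\qquad t\to\frac{c_0^{1-2\alpha}t}{R^2}$$
preserves (2) and (4). In upper bounds for the flow, we therefore assume
$$x^*=0,\quad f^*=0,\quad c_0=1,\quad \|x(0)\|=1,\quad F(0)\le\kappa,\quad\kappa\ge2.$$
Then (3) and $\|\dot x\|^2\le P$ give
$$1\le s_i\le\bar s:=(1+\kappa)^p,\qquad \|x(t)-x(0)\|^2\le\kappa t.\tag{5}$$
In particular, the solution exists for all time.

**Lemma 1.** *Let $\alpha\in(0,1)$. Then $\Gamma_\alpha(\kappa)\ge C^{-1}\kappa^p$. Moreover, under the above normalization, for all $t,T\ge0$,*
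$$tF(t)\le\int_0^TF+\tfrac12e^{F(T)}\|x(T)\|_{S(T)}^2.\tag{6}$$

*Proof.* Take $d=1$, $f=\kappa x^2$ and $x(0)=c_0=1$. Once $x\le1/2$, identity (3) gives $s\ge s_*:=(3(1-\alpha)\kappa/4)^p$. Reaching $x=1/4$ takes time at least $s_*/(4\kappa)$, and at that moment $tF\ge s_*/64$.

For (6), we use a variable-metric argument as in [4]. Since $\dot s_i/s_i=\alpha g_i^2/c_i\le P$, Assumption 2 gives $\frac d{dt}(e^F\|x\|_S^2)\le-2F$. Integrate over $[T,\infty)$ and use $tF(t)\le\int_0^\infty F$. ∎

For the rest of this section, let $\alpha<1/2$, and set
$$r=\frac{\alpha}{1-2\alpha},\qquad\omega=(1-2\alpha)^r,\qquad\varepsilon=\frac{c_0^{1-2\alpha}}{1-2\alpha}.$$
Note that $r=2$ corresponds to $\alpha=2/5$. Since $\dot x_i^2=\dot c_ic_i^{-2\alpha}$,
$$q_i(t):=\varepsilon+\int_0^t\dot x_i^2=\frac{c_i^{1-2\alpha}}{1-2\alpha},\qquad s_i=\omega q_i^{\,r}.\tag{7}$$

### 2.2 Convergence with Explicit Constants

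**Theorem 1.** *Let $\alpha<2/5$. Under Assumptions 1–2, the solution of (2) satisfies*
$$f(x(t))-f^*\le\frac{1-2\alpha}{2-5\alpha}\cdot\frac{\sum_ic_i(t)^\alpha\,(x_i(0)-x_i^*)^2}{t},\qquad t>0.$$
*Consequently, $\Gamma_\alpha(\kappa)$ and $\Gamma_\alpha^\star(\kappa)$ are $\Theta(\kappa^p)$.*

*Proof.* By the Cauchy–Schwarz inequality, $(x_i(t)-x_i(0))^2\le tq_i$. Since $r<2$,
$$x_i(t)^2\le\frac2r\,tq_i+\frac2{2-r}\,x_i(0)^2.$$
By (7), $\sum_i\dot s_iq_i=rP$. Differentiating the classical Lyapunov function of gradient flow, taken in the metric $S$, we obtain
$$\frac d{dt}\Big(tF+\tfrac12\|x\|_S^2\Big)\le-tP+\tfrac12\sum_i\dot s_ix_i^2\le\frac1{2-r}\sum_i\dot s_i\,x_i(0)^2.$$
Integrate, and note that $\frac12\le\frac1{2-r}=\frac{1-2\alpha}{2-5\alpha}$. The last claim follows from (5) and Lemma 1. ∎

The bound has the form of an AdaGrad regret bound, with the initial error of each coordinate in place of the diameter. It holds with the same constant for the iteration
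$$c_{k+1,i}=c_{k,i}+\delta g_{k,i}^2,\qquad x_{k+1}=x_k-\delta S_{k+1}^{-1}g_k,\tag{8}$$
where $g_k=\nabla f(x_k)$, $S_k=\operatorname{diag}(c_{k,i}^\alpha)$ and $c_{0,i}=c_0$. As in [1], the accumulator is updated before the step.

**Theorem 2.** *Let $f$ be convex and satisfy Assumption 1. Suppose that $\delta L\le c_0^\alpha$ and $f(x_0)-f^*\le\kappa c_0^{1-\alpha}$. Then, for $k\ge1$, we have $c_{k,i}^\alpha\le c_0^\alpha(1+2\kappa)^p$ and*
$$f(x_k)-f^*\le\frac{\|x_0-x^*\|^2_{S_k}}{\delta}\cdot\begin{cases}\dfrac{1-2\alpha}{2-5\alpha}\,k^{-1},&0<\alpha<2/5,\\[2mm] \dfrac32\,k^{-(1-2\alpha)/\alpha},&2/5\le\alpha<1/2.\end{cases}$$

*Proof.* Assume $x^*=0$ and $f^*=0$, and rescale $x$ by $\sqrt\delta$ so that $\delta=1$. Write $F_k=f(x_k)$ and $|g|_k^2=g^TS_k^{-1}g\le\|g\|^2/L$. Smooth convex functions satisfy
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{9}$$
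Define $E_0=F_0+\frac12|g_0|_0^2\le2F_0$ and $E_{k+1}=F_k-\frac12|g_k|_{k+1}^2$. For $k\ge1$, inequality (9) with $y=x_{k-1}$ and $x=x_k$ gives $E_k\ge F_k+\frac12|g_k|_k^2$. Hence, for all $k\ge0$,
$$E_k-E_{k+1}\ge\tfrac12\big(|g_k|_k^2+|g_k|_{k+1}^2\big)\ge\sum_i\int_{c_{k,i}}^{c_{k+1,i}}w^{-\alpha}\,dw.\tag{10}$$
The last step is the trapezoid inequality for a convex function. Summing (10) bounds $c_{k,i}$ as claimed.

Convexity of $f$ also gives $\frac12\|x_{k+1}\|^2_{S_{k+1}}\le\frac12\|x_k\|^2_{S_{k+1}}-E_{k+1}$. To account for the change of metric, observe that
$$(x_{k,i}-x_{0,i})^2\le\frac{k\,c_{k,i}^{1-2\alpha}}{1-2\alpha},\qquad (c_{k+1,i}^\alpha-c_{k,i}^\alpha)\,c_{k,i}^{1-2\alpha}\le\alpha\int_{c_{k,i}}^{c_{k+1,i}}w^{-\alpha}\,dw.$$
Let $Q_k=\|x_0\|_{S_k}^2$ and $\lambda\in(0,1)$. From (10) and $(a+b)^2\le a^2/\lambda+b^2/(1-\lambda)$,
$$\tfrac12\|x_{k+1}\|^2_{S_{k+1}}-\tfrac12\|x_k\|^2_{S_k}\le-E_{k+1}+\frac{rk}{2\lambda}(E_k-E_{k+1})+\frac{Q_{k+1}-Q_k}{2(1-\lambda)}.$$
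With $\Sigma_n=E_1+\dots+E_n$, summation yields
$$\Sigma_n\le\frac r{2\lambda}(\Sigma_n-nE_n)+\frac{Q_n}{2(1-\lambda)}.$$
If $r<2$, the choice $\lambda=r/2$ gives $nF_n\le nE_n\le Q_n/(2-r)$.

If $r\ge2$, choose $\lambda=1/2$ and fix $k$. Put $a=1-1/r$ and $Y_n=\Sigma_n+Q_k/(r-1)$. Then $E_n\le aY_n/n$ for $n\le k$, so $Y_{n-1}\ge(1-a/n)Y_n\ge(1-1/n)^aY_n$. Thus $F_k\le E_k\le Y_1k^{a-1}$. Finally, $Y_1\le F_0+Q_k\le\frac32Q_k$. ∎

### 2.3 Convergence with the Exact Degree

The constant in Theorem 1 diverges at $\alpha=2/5$. We now show that the behavior of the flow changes there.

A *path* is an absolutely continuous function $z:[0,\infty)\to\mathbb R$ with $z(0)=0$, whose derivative is square-integrable and has bounded support. With $q(t)=\int_0^t\dot z^2$ and $\gamma\in(0,1]$, define
$$\mathcal V_\gamma(z)=-\int_0^\infty t^{\gamma-1}q^rz\dot z\,dt,\qquad\mathcal P_\gamma(z)=\int_0^\infty t^\gamma q^r\dot z^2\,dt.$$
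Because $z^2\le tq$, both functionals are finite and continuous in $\dot z\in L^2(0,T)$ for each $T$. Let
$$K(\gamma)=\sup_{z\ne0}\frac{\mathcal V_\gamma(z)}{\mathcal P_\gamma(z)},\qquad\gamma_*=\sup\{\gamma\in(0,1]:\gamma K(\gamma)\le1\}.\tag{11}$$
Thus $K(\gamma)$ is the best constant in a nonlinear inequality of Opial type.

**Theorem 3.** *For every $\alpha\in(0,1/2)$,*
$$\lim_{\kappa\to\infty}\frac{\log\Gamma_\alpha^\star(\kappa)}{\log\kappa}=p-1+\frac1{\gamma_*}.$$
*If $\alpha\le2/5$, then $\gamma_*=1$. If $\alpha>2/5$, then $\gamma_*<1$ and $r^{-1/2}\le\gamma_*\le3r^{-1/2}$.*

For the lower bound, we design the trajectory first and then obtain the objective from the following lemma.

**Lemma 2.** *Let $x,g,F$ be smooth on a neighborhood of $[0,T]$, with $\dot F=\langle g,\dot x\rangle$, $x_1\equiv1$ and $\dot x_2\ne0$. Suppose that $0<F<\langle g,x\rangle$ on $[0,T]$. Then some smooth $f$ satisfies Assumptions 1–2 with $x^*=0$ and $f^*=0$, and has $f(x(t))=F(t)$ and $\nabla f(x(t))=g(t)$ on $[0,T]$.*

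*Proof.* Choose $\eta>0$ and an open interval $J\supset[0,T]$ on which $\eta<F<\langle g,x\rangle-2\eta$. On the open cone $\{\xi:\xi_1>0,\ \xi_2/\xi_1\in x_2(J)\}$, define
$$\tau(\xi)=x_2^{-1}(\xi_2/\xi_1),\qquad \ell(\xi)=F(\tau)+\langle g(\tau),\xi-x(\tau)\rangle.$$
Since $\dot F=\langle g,\dot x\rangle$, the function $\ell$ has the required values and gradients along the curve. On each ray from the origin it is affine, with intercept below $-2\eta$.

Let $\varphi$ be smooth and convex, zero on $(-\infty,-\eta]$, and the identity on $[\eta,\infty)$. Let $\chi\ge0$ be a smooth cutoff, homogeneous of degree zero and equal to $1$ near $x([0,T])$, whose support on the unit sphere lies inside the cone. Set $f=\chi\,\varphi(\ell)$, extended by zero.

This function is nonnegative, vanishes near the origin, and is convex along rays. Hence it is star-convex. Its Hessian is bounded, because $\varphi'$ and $\varphi''$ are bounded and $\ell$ is a sum of smooth homogeneous functions of degrees one and zero. ∎

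*Proof of Theorem 3.* **Step 1: properties of $\gamma_*$.** Let $\gamma'<\gamma$. Apply $\mathcal V_\gamma\le K(\gamma)\mathcal P_\gamma$ to a path held constant after time $T$, and integrate against $T^{\gamma'-\gamma-1}dT$ over $(0,\infty)$. Fubini's theorem gives $K(\gamma')\le K(\gamma)$. Therefore $\gamma K(\gamma)<1$ for $\gamma<\gamma_*$, and $\gamma K(\gamma)>1$ for $\gamma>\gamma_*$.

Consider the storage function $W=\frac{\gamma^2}2t^{\gamma-1}q^rz^2$, in the sense of [9]. Using $z^2\le tq$ in the term containing $\dot q$, we find
$$t^{\gamma-1}q^r(\gamma z\dot z+t\dot z^2)-\dot W\ge\frac{t^{\gamma-2}q^r}{2}\Big[(1-\gamma)(\gamma z+t\dot z)^2+(1+\gamma-r\gamma^2)\,t^2\dot z^2\Big].$$
As $W\ge0$ and $W(0+)=0$, we have $\gamma K(\gamma)\le1$ whenever $r\gamma^2\le1+\gamma$. Thus $\gamma_*=1$ for $r\le2$, and $\gamma_*\ge r^{-1/2}$ for $r>2$.

Conversely, take $z=t$ on $[0,1]$ and $z=t^{-\lambda}$ on $[1,T]$, with $0<\lambda<\gamma$, and hold $z$ constant afterwards. Since $q\ge1$ after time $1$,
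$$\liminf_{T\to\infty}\,(\gamma\mathcal V_\gamma-\mathcal P_\gamma)\ge\frac{\lambda(\gamma-\lambda)}{1-\gamma+2\lambda}-\frac{1+\gamma}{r+1+\gamma}.$$
At $\gamma=1$, the right side is $\frac{1-\lambda}2-\frac2{r+2}$. If $r>2$, it is positive for small $\lambda$, and remains so for some $\gamma<1$. Hence $\gamma_*<1$. At $\lambda=\gamma/2$, it exceeds $\gamma^2/4-2/r$, which gives $\gamma_*\le3r^{-1/2}$.

**Step 2: upper bound.** Fix $\gamma<\gamma_*$ and $\mu\in(0,1)$ with $\gamma K(\gamma)\le\mu$. Let $t_0=\kappa^{p-1}$ and write $\hat t=t+t_0$. For a coordinate $i$, a time $T$ and $\eta\in(0,t_0)$, form the following path.

- On $[0,\eta]$, it is a tent with slopes $\pm\sqrt{\varepsilon/\eta}$. It then stays at zero until $t_0$.
- For $0\le t\le T$, $z(\hat t)=x_i(t)-x_i(0)$. Here $q(\hat t)=q_i(t)$, by (7).
- On $[\hat T,2\hat T]$, $z(\tau)=z(\hat T)(\tau/\hat T)^{-\gamma/2}$. Afterwards it is constant.

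In the inequality $\gamma\mathcal V_\gamma-\mu\mathcal P_\gamma\le0$, the tent contributes $O(\eta^\gamma)$. The last piece contributes at least $\frac{\gamma^2}8\hat T^{\gamma-1}q_i(T)^rz(\hat T)^2$. Let $\eta\to0$, multiply by $\omega$ and sum over $i$:
$$\gamma\int_0^T\hat t^{\gamma-1}\langle g,x-x(0)\rangle\,dt+\frac{\gamma^2}8\hat T^{\gamma-1}\|x(T)-x(0)\|_{S(T)}^2\le\mu\int_0^T\hat t^\gamma P\,dt.$$
Now $\langle g,x\rangle\ge F$, while
$$\gamma\hat t^{\gamma-1}|\langle g,x(0)\rangle|\le\hat t^{\gamma-1}\sqrt{P\bar s}\le(1-\mu)\hat t^\gamma P+C\bar s\,\hat t^{\gamma-2}.$$
Since $\frac d{dt}(\hat t^\gamma F)=\gamma\hat t^{\gamma-1}F-\hat t^\gamma P$ and $\gamma<1$, it follows that
$$\hat T^\gamma F(T)+\frac{\gamma^2}8\hat T^{\gamma-1}\|x(T)-x(0)\|^2_{S(T)}\le\kappa t_0^\gamma+C\bar s\,t_0^{\gamma-1}\le CT_1^\gamma,$$
where $T_1=\kappa^{p-1+1/\gamma}\ge\kappa^p$. Consequently, $\int_0^{T_1}F\le CT_1$, $F(T_1)\le C$ and $\|x(T_1)\|_{S(T_1)}^2\le CT_1$. By (6), $\Gamma^\star_\alpha(\kappa)\le CT_1$. Letting $\gamma\uparrow\gamma_*$ gives the upper bound on the degree.

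**Step 3: lower bound.** If $\gamma_*=1$, Lemma 1 suffices. Otherwise, fix $\gamma\in(\gamma_*,1)$. By density and a dilation of time, there are a smooth path $z$, with $\dot z$ supported in some $[1,b]$, and numbers $a_1,a_2$ such that
$$\mathcal P_\gamma(z)<a_1<\gamma a_2<\gamma\mathcal V_\gamma(z).$$
For $\rho>1$ and $n=0,\dots,N$, let $t_n=\rho^n$ and $w_n=t_n^{-\gamma/(r+1)}$. Put $T=t_N>b$. Choose $c_0$ so that $\varepsilon=\varepsilon_0w_N$, where $\varepsilon_0\in(0,1)$. We use three kinds of coordinates.

- The first is constantly $1$ and has gradient $0$.
- The second, $y$, has gradient $e^{-t}$ and starts at a value $y_0$. Its total displacement and integrated power are bounded uniformly in $c_0\le1$. Its power is at most $2e^{-2t}$ for $t\ge1$.
- For each $n$, one coordinate follows $z_n(t)=\sqrt{w_nt_n}\,z(t/t_n)$ and has gradient $u_n=-\omega(\varepsilon+\int_0^t\dot z_n^2)^r\dot z_n$.

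By (7), these signals satisfy the differential equations in (2). With $\theta_n=t/t_n$,
$$u_nz_n=-\omega t^{-\gamma}\theta_n^\gamma\big[(\varepsilon/w_n+q)^rz\dot z\big](\theta_n),\qquad -u_n\dot z_n=\omega t^{-\gamma-1}\theta_n^{\gamma+1}\big[(\varepsilon/w_n+q)^r\dot z^2\big](\theta_n).$$
For $t\in[b,T]$, the sums over $n$ are complete Riemann sums in $\log\theta$, with mesh $\log\rho$. Also, $\varepsilon/w_n\le\varepsilon_0$. Let $Z=\omega/\log\rho$. We can therefore fix $\rho$ near $1$ and $\varepsilon_0$ small, independently of $N$, so that on $[b,T]$,
$$\sum_nu_nz_n\ge Za_2t^{-\gamma},\qquad P\le Za_1t^{-\gamma-1}.$$
Here $P$ includes the power of $y$, which is absorbed because $Z$ is large.

Define $F(t)=Za_1T^{-\gamma}/\gamma+\int_t^TP$. On $[b,T]$, we have $F\le Za_1t^{-\gamma}/\gamma<\sum_nu_nz_n$. On $[0,b]$, both $F$ and $\sum_nu_nz_n$ are bounded independently of $N$. A large fixed $y_0$ therefore ensures $y>0$ and $F<\langle g,x\rangle$ on $[0,T]$.

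Lemma 2 supplies an objective. By uniqueness of solutions, G-AdaGrad follows the designed trajectory on it. We have $F(0)\le C$, $\|x(0)\|\le C$ and $F(T)\ge C^{-1}T^{-\gamma}$. Since $1-\alpha=(1-2\alpha)(r+1)$, the number $c_0^{1-\alpha}$ is a constant multiple of $T^{-\gamma}$. Hence
$$\Gamma_\alpha^\star(CT^\gamma)\ge C^{-1}T^{1-\gamma+\gamma p}.$$
As $T=\rho^N$ and $\Gamma^\star_\alpha$ is non-decreasing, $\Gamma^\star_\alpha(\kappa)\ge C^{-1}\kappa^{p-1+1/\gamma}$ for large $\kappa$. Letting $\gamma\downarrow\gamma_*$ completes the proof. ∎

Thus, for $2/5<\alpha<1/2$, the worst star-convex objectives cost an extra factor $\kappa^{1/\gamma_*-1+o(1)}$, beyond what the decrease of the learning rates explains.

## 3 G-AdaGrad Above the Square Root

In this section, we show that polynomial bounds end at $\alpha=1/2$, and we find the growth beyond that point. The lower bounds now use convex objectives.

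### 3.1 Description of the Convex Examples

We obtain the objectives by interpolation, as in performance estimation [10]. We use the following theorem of Azagra and Mudarra [11]. *If a family of triples $(x_j,g_j,F_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfies*
$$F_k\ge F_j+\langle g_j,x_k-x_j\rangle+\tfrac1{2L}\|g_j-g_k\|^2\quad\text{for all }j,k,\tag{12}$$
*then some convex $f$ with $L$-Lipschitz gradient has $f(x_j)=F_j$ and $\nabla f(x_j)=g_j$ for all $j$.*

The *response* to a Lipschitz input $u:[0,\infty)\to\mathbb R^m$ is the solution of $\dot c_i=u_i^2$, $\dot z_i=-u_i/c_i^\alpha$ with $c_i(0)=1$ and $z(0)=0$. Define
$$B_u(t,t')=\int_t^{t'}\langle u(\tau)-u(t),\dot z(\tau)\rangle\,d\tau=\int_t^{t'}\!\!\int_t^\tau\langle\dot u(\sigma),\dot z(\tau)\rangle\,d\sigma\,d\tau.\tag{13}$$
For either order of $t$ and $t'$, the last expression is an integral, with positive sign, over a triangle of area $(t-t')^2/2$.

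We call $u$ a *pulse of cost $D$ and gain $\Lambda$* if it is supported in $[1,9]$ and
$$B_u(t,t')\ge-D(t-t')^2\ \text{ on }[1,9]^2,\qquad\langle u,z\rangle\ge\Lambda D\ \text{ on }[4,8].$$
Applying the first condition to the pairs $(1,9)$ and $(t,1)$ gives
$$-\int\langle u,\dot z\rangle\le64D,\qquad\langle u(t),z(t)\rangle\ge-128D\ \text{ for all }t.\tag{14}$$

**Lemma 3.**

*(a) Let $\alpha>1/2$ and $0<\chi<\frac{2\alpha-1}{2(1-\alpha)}$. For all large $D$, there is a pulse of cost $D$ and gain $D^\chi$.*

*(b) There is an absolute constant $C_0$ with the following property. Let $\alpha\in[2/5,1/2]$, $\Lambda\ge1$ and $\ell=C_0\Lambda^2$. If $(1-2\alpha)\ell\le1$ and $D\ge C_0e^{2\ell}$, then there is a pulse of cost $D$ and gain $\Lambda$.*

*In both cases, the pulse has Lipschitz constant at most $D^C$.*

*Proof.* Both pulses contain an outward term $u^-$, supported in $[1,2]$, and a return term $u^+$, supported in $[3,9]$. These point in opposite directions along one line. Let $v^\pm$ be the corresponding parts of $\dot z$. The two cross terms in (13) are
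$$-\Big\langle u^+(t),\int_t^{t'}v^-\Big\rangle\qquad\text{and}\qquad-\Big\langle u^-(t),\int_t^{t'}v^+\Big\rangle.$$
The first is nonnegative. The second vanishes unless $|t-t'|\ge1$. Their sum is therefore at least
$$-(t-t')^2\,\sup\|u^-\|\int\|v^+\|.\tag{15}$$
Let $\psi$ equal $(t-3)^2$ on $[3,4]$, $1$ on $[4,8]$, $9-t$ on $[8,9]$, and $0$ elsewhere.

(a) Let $m\ge2$ be a power of two, and let $\xi_1,\dots,\xi_m\in\{\pm1\}^m$ be orthogonal. Fix nonnegative Lipschitz bumps $\phi_0,\dots,\phi_{m-1}$ on consecutive subintervals of $[1,2]$, with $\int\phi_j^2=1$. For $Y\ge1$, let $G_0=1$ and $G_j^2=YG_{j-1}^{2\alpha}$. Define
$$u=-\phi_0\xi_m+\sum_{j=1}^{m-1}G_j\phi_j\xi_j+G_m\psi\,\xi_m.$$
All $m$ accumulators remain equal. Hence the middle terms increase them without causing motion along $\xi_m$.

For $1\le j\le m$, term $j$ has Lipschitz constant at most $CG_j$. It generates speed at most $CG_j/G_{j-1}^{2\alpha}=CY/G_j$. So every diagonal term of (13) is at least $-CY(t-t')^2$. By orthogonality, the only cross terms are those covered by (15). Thus $u$ has cost $CY$.

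The first term moves $z$ a fixed positive distance along $\xi_m$, so $\langle u,z\rangle\ge C^{-1}G_m-CY$ on $[4,8]$. Since $G_m=Y^{(1-\alpha^m)/(2(1-\alpha))}$, a large fixed $m$ proves the claim.

(b) Here $m=1$ and all constants are absolute. Let $G\ge e^\ell$ and $W=G^{1-2\alpha}$. On $[1,2]$, prescribe
$$v^-=e^{-1}\sqrt{2\ell}\,W\sin\pi(t-1),\qquad\dot c=c^{2\alpha}(v^-)^2,\qquad u^-=-c^\alpha v^-.$$
Then $c\le G^2e^{-\ell}$ on this interval, because
$$\int_1^{c(2)}w^{-2\alpha}dw=e^{-2}\ell W^2\le\int_{G^2e^{-2\ell}}^{G^2e^{-\ell}}w^{-2\alpha}dw.$$
Using $3\alpha-1\ge1/5$, we get
$$|\dot u^-|\le c^{3\alpha-1}|v^-|^3+c^\alpha|\dot v^-|\le C\ell^{3/2}e^{-\ell/5}G\le CG/\sqrt\ell.$$
The outward diagonal term is thus at least $-CGW(t-t')^2$.

Let $u^+=G\psi$ and $w=t-3\in(0,6]$. Then $c\ge G^2\min(1,w)^5/5$, which gives $|v^+|\le6Ww^{-1/2}$. Also, $|\dot u^+|\le2Gw$. Over a range $a\le w\le b$, the return diagonal term has absolute value at most
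$$2Gb(b-a)\cdot12W(\sqrt b-\sqrt a)\le CGW(b-a)^2.$$
Since $\int|v^+|\le30W$, these estimates and (15) show that $u^-+u^+$ has cost $C_1GW=C_1G^{2-2\alpha}$, for an absolute constant $C_1$. On $[4,8]$, $uz\ge GW(\sqrt\ell/4-30)$. Take $C_0$ large and solve $C_1G^{2-2\alpha}=D$ for $G$. The hypothesis on $D$ ensures $G\ge e^\ell$. ∎

We now place one pulse at each dyadic time scale. A single additional coordinate, with a decreasing gradient, makes the whole trajectory compatible with convexity.

**Lemma 4.** *Let $D\ge D'\ge1$, and suppose that $\gamma:=2^{18}/((1-\alpha)\Lambda)\le1/2$. If pulses of gain $\Lambda$ exist for every cost in $[D',D]$, then*
$$\Gamma_\alpha(\Lambda D)\ge\frac{(D/D')^{1/\gamma}}{(5\Lambda D)^2}.$$

*Proof.* Let $N=\lfloor\gamma^{-1}\log_2(D/D')\rfloor$ and $T=2^{N+3}$. For $n=0,\dots,N$, take a pulse $\tilde u_n$ of cost $D_n=2^{-\gamma n}D$, and set $u_n(t)=2^{-n/2}\tilde u_n(2^{-n}t)$. Its response is $z_n(t)=2^{n/2}\tilde z_n(2^{-n}t)$. This rescaling preserves the values of $B$ and of the quantities in (14). The input $u_n$ is supported in $I_n=[2^n,9\cdot2^n]$, and each time belongs to at most four of these intervals.

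The additional coordinate has input
$$h(t)=h_0(1+t)^{-\nu},\qquad\nu=\frac{1+\gamma}2.$$
Denote its response by $y$. Its accumulator $c(t)$ increases to $\bar c=1+h_0^2/\gamma$. Choose $h_0\ge1$ so that $h_0^2/\bar c^{\,\alpha}=2^{14}D$, which is possible since $\alpha<1$. Define
$$g=(h,u_0,\dots,u_N),\qquad x=(y,z_0,\dots,z_N),\qquad x^*=(-5\Lambda D,0,\dots,0),$$
$$\Phi(t)=\frac{2^{14}D}\gamma(1+t)^{-\gamma},\qquad F(t)=\Phi(T)-\int_t^T\langle g,\dot x\rangle.$$
On $[0,T]$, $F\ge\Phi(T)\ge1$. We verify (12) for the triples $(x(t),g(t),F(t))$, $t\in[0,T]$, together with $(x^*,0,0)$.

*Two points of the trajectory.* We have
$$F(t')-F(t)-\langle g(t),x(t')-x(t)\rangle=B_g(t,t')=B_h(t,t')+\sum_nB_{u_n}(t,t').$$
Let $\lambda_n$ be the length of the part of $I_n$ between $t$ and $t'$. Projecting $t$ and $t'$ onto $I_n$ does not change $B_{u_n}$, so $B_{u_n}\ge-D_n4^{-n}\lambda_n^2$.

The kernel $\dot h(\sigma)\dot y(\tau)$ is positive, and $|\dot y|\ge h/\bar c^{\,\alpha}$. On $I_n^2$, the kernel is therefore at least $2^{13}D(10\cdot2^n)^{-2-\gamma}\ge16D_n4^{-n}$. These squares overlap at most four times, so $B_h\ge2\sum_nD_n4^{-n}\lambda_n^2$. Since also $h\ge|\dot h|$,
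$$B_g\ge\tfrac12B_h\ge\frac{(h(t)-h(t'))^2}{4\bar c^{\,\alpha}}.$$
There is a finite $\Pi$ with $\|\dot g\|\le\Pi|\dot h|$ almost everywhere. Thus (12) holds for these pairs with $L=2\Pi^2h_0^2$. Moreover, $g$ vanishes at infinity, so $\|g\|\le\Pi h_0$ and $\|g\|^2/(2L)\le1$.

*A point of the trajectory and $x^*$.* As $F\ge1$, it remains to prove $\langle g,x-x^*\rangle\ge F+1$.

The integrated power of $y$ after time $t$ is
$$\frac{\bar c^{1-\alpha}-c(t)^{1-\alpha}}{1-\alpha}\le\frac{\bar c-c(t)}{(1-\alpha)\bar c^{\,\alpha}}=\frac{\Phi(t)}{1-\alpha}.$$
A pulse that has not ended by time $t$ has $D_n\le\sqrt{10}\,D(1+t)^{-\gamma}$. By (14) and $1-2^{-\gamma}\ge\gamma/2$, the total integrated power of such pulses is at most $\Phi(t)$. Hence $F\le3\Phi/(1-\alpha)$.

Next, $c(\tau)\ge\bar c(1-(1+\tau)^{-\gamma})\ge\bar c\gamma\tau/(1+\tau)$. As $\nu\le3/4$,
$$h(t)|y(t)|\le\frac{2^{14}D}{\gamma}(1+t)^{-\nu}\int_0^t(1+\tau)^{-\nu}\Big(1+\frac1\tau\Big)^\alpha d\tau\le\frac{10\,\Phi(t)}{1-\alpha}.$$
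By (14), the negative terms among the $\langle u_n,z_n\rangle$ sum to at least $-\Phi$.

Finally, one positive term of $\langle g,x-x^*\rangle$ is at least $\Lambda D(1+t)^{-\gamma}=16\Phi/(1-\alpha)$. For $t\le4$, this term is $5\Lambda Dh$. For $t\in[2^{n+2},2^{n+3}]$, it is $\langle u_n,z_n\rangle$. Altogether,
$$\langle g,x-x^*\rangle\ge\frac{5\Phi}{1-\alpha}\ge F+1.$$

The interpolating convex function has minimum $0$ at $x^*$. By uniqueness, G-AdaGrad with $c_0=1$ and $x(0)=0$ follows $x(t)$ on $[0,T]$. The claim follows from $F(0)\le\Lambda D$, $\|x^*\|=5\Lambda D$, $F(T)\ge1$ and $T\ge(D/D')^{1/\gamma}$. ∎

For the pulses of Lemma 3, the bounds $2^{\gamma N}\le D$ and $h_0^{2-2\alpha}\le2^{14}D(2/\gamma)^\alpha$ give $L\le(\Lambda D)^C$. The smoothness constants of these examples are therefore only polynomially large.

### 3.2 Convergence for Large Exponents

**Theorem 4.**

*(i) Let $1/2<\alpha<1$ and $\eta>0$. For all large $\kappa$,*
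$$\kappa^{2\alpha-1-\eta}\le\log\Gamma_\alpha(\kappa)\le\log\Gamma^\star_\alpha(\kappa)\le C\kappa^{2\alpha-1}.$$

*(ii) At $\alpha=1/2$, both logarithms are $\Theta(\log^{3/2}\kappa)$.*

*(iii) For $2/5\le\alpha<1/2$ and an absolute constant $C$,*
$$\liminf_{\kappa\to\infty}\frac{\log\Gamma_\alpha(\kappa)}{\log\kappa}\ge\frac1{C\sqrt{1-2\alpha}}.$$

*Proof.* **Lower bounds.** We combine Lemmas 3 and 4.

For (i), take $D=\kappa^{1/(1+\chi)}$, $D'=D/2$ and $\Lambda=(D/2)^\chi$. Then $\log\Gamma_\alpha(\kappa)\ge C^{-1}\kappa^{\chi/(1+\chi)}-2\log(5\kappa)$. As $\chi$ approaches its upper limit, $\chi/(1+\chi)\to2\alpha-1$.

For (ii), take $\Lambda=\sqrt{(\log\kappa)/(8C_0)}$, $D=\kappa/\Lambda$ and $D'=\sqrt\kappa$.

For (iii), take $\Lambda=(C_0(1-2\alpha))^{-1/2}$, $D=\kappa/\Lambda$ and $D'=C_0e^{2/(1-2\alpha)}$. When $\alpha$ is close enough to $1/2$, the lower limit is at least $2^{-19}\Lambda-2\ge2^{-20}\Lambda$. On the remaining range, Lemma 1 gives the bound $p\ge2/3$.

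**Upper bounds.** We first reduce the system to a scalar inequality for $F$. Define the non-decreasing functions
$$H(w)=\int_0^1\Big(\frac{1+w}{1+\theta w}\Big)^pd\theta,\qquad\Psi(w)=wH(w).$$
Here $H(w)$ is the mean of $v^{-p}$ over $[1/(1+w),1]$. If $p=1$, then $H(w)\le1+\log(1+w)$. If $p>1$, then $\Psi(w)\le C(1+w)^p$.

Let $e_i=c_i^{1-\alpha}\ge1$. Fix $\sigma<t$, and let $w=F(\sigma)-F(t)$. By (3), $\sum_i(e_i(t)-e_i(\sigma))=(1-\alpha)w$, so $e_i(\sigma)/e_i(t)\ge1/(1+w)$. Therefore
$$\sum_is_i(t)\int_\sigma^t\dot x_i^2=\frac1{1-\alpha}\sum_i\int_{e_i(\sigma)}^{e_i(t)}\Big(\frac{e_i(t)}v\Big)^pdv\le\Psi(w).\tag{16}$$
The Cauchy–Schwarz inequality and Fubini's theorem give
$$(x_i(t)-x_i(0))^2\le2\sqrt t\int_0^t\sqrt\tau\,\dot x_i^2\,d\tau=t\int_0^1\theta^{-1/2}\int_{\theta t}^t\dot x_i^2\,d\tau\,d\theta.$$
Assumption 2 gives $F^2\le P\|x\|_S^2$. Combining these with (16),
$$F(t)^2\le-2\dot F(t)\big(\bar s+tI(t)\big),\qquad I(t)=\int_0^1\theta^{-1/2}\,\Psi\big(F(\theta t)-F(t)\big)\,d\theta.\tag{17}$$

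Let $t_0=2\bar s$. We compare $F$ with a strictly decreasing function $U$ on $(0,T_1]$, for which $U(t_0)=\kappa$ and $U(T_1)=1$. Before $t_0$, we have $F<U$. Suppose that $F$ first meets $U$ at a time $t\in[t_0,T_1]$. Then $-\dot F(t)\le-\dot U(t)$ and $F(\theta t)-F(t)\le U(\theta t)-U(t)$. By (17),
$$U(t)^2\le-t\dot U(t)\,(1+2I(t)).\tag{18}$$

For $\alpha>1/2$, put $\beta=2\alpha-1$ and $U(t)=(\kappa^\beta-a\log(t/t_0))^{1/\beta}$, with $a\in(0,1]$. Then $-t\dot U=aU^{1-\beta}/\beta$. Since $U(t)\ge1$,
$$U(\theta t)-U(t)\le\beta^{-1}U(t)^{1-\beta}\big(1+\log(1/\theta)\big)^{1/\beta}.$$
Thus $I\le CU^{(1-\beta)p}$, with $C$ independent of $a$. As $(1-\beta)(1+p)=2$, the right side of (18) is at most $CaU^2$. This is a contradiction for small $a$. Hence $F(T_1)\le1$, with $T_1\le t_0\exp(C\kappa^\beta)$.

For $\alpha=1/2$, put $U(t)=\kappa(t/t_0)^{-\gamma}$, with $\gamma=(32H(\kappa))^{-1/2}\le1/4$. Then
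$$I\le H(\kappa)U\int_0^1\theta^{-1/2}(\theta^{-\gamma}-1)\,d\theta\le8\gamma H(\kappa)U.$$
The right side of (18) is at most $\frac34U^2$, again a contradiction. Hence $F(T_1)\le1$, with $T_1=t_0\kappa^{1/\gamma}$.

In both cases, (5) and (6) give $\Gamma_\alpha^\star(\kappa)\le\kappa T_1+e\bar s(1+\kappa T_1)$. This proves the upper bounds. ∎

For a fixed objective, iteration (8) converges to the flow on bounded time intervals as $\delta\to0$. The lower bounds in Theorems 3 and 4 therefore also apply to any bound of the form (4), with $t=k\delta$, that holds for all small step-sizes.

## 4 Conclusion

We determined how the worst-case rate of unprojected G-AdaGrad depends on its exponent in the deterministic setting. On smooth star-convex objectives, there are two transitions. Beyond $\alpha=2/5$, the method loses the guarantee of gradient flow at its smallest learning rate. At $\alpha=1/2$, it loses every dimension-free polynomial guarantee, and above this value the constant is $\exp(\kappa^{2\alpha-1+o(1)})$. The second transition is the same for convex objectives.

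Three questions remain open. For convex objectives, our results place the first transition in $[2/5,1/2)$ but do not locate it. We have no closed form for $\gamma_*$ when $\alpha>2/5$. Finally, at $\alpha=2/5$ we have shown that both constants are $\kappa^{2/3+o(1)}$, but not whether the factor $\kappa^{o(1)}$ is bounded.
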